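# How Far Is Far Enough? The Critical Horizon of Non-myopic Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-myopic Bayesian optimization (BO) chooses each evaluation by solving a discounted dynamic program (DP). We determine how its simple regret depends on the planning horizon. Consider $N$ noisy evaluations, a Matérn prior of smoothness $\nu$ on a torus, and a discount factor $1-1/T$. Up to logarithmic factors, the Bayesian simple regret is
$$\frac1T+N^{-(1-1/\nu)}.$$
The upper bound holds for $\nu>4$. The lower bound holds for Markov Matérn priors with $\nu>2$, after an initial grid of polylogarithmic size. No policy can improve on the second term. A horizon of order $N^{1-1/\nu}$ is therefore necessary and sufficient for the Bayes-optimal rate, in every dimension. Below it, regret is inversely proportional to the horizon, however large the budget.

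## 1 Introduction

BO locates the maximum of an expensive function by fitting a Gaussian process and letting the fit decide where to sample. A non-myopic method values a sample together with the samples that will follow it. This is costly, so the user must decide how many future samples to plan for.

Yue and Al Kontar (2020) posed this question for a discounted DP with knowledge gradient rewards. They showed that rollout does no worse than its base heuristic, proposed a rule for the horizon, and argued that short horizons are adequate. Their results do not relate the horizon to the quality of the final answer, and we know of no later result that does. How much regret does a longer horizon remove, and when does it stop helping?

In this work we answer both questions for the DP itself. With effective horizon $T$, the regret is $1/T+N^{-(1-1/\nu)}$ up to logarithms. The first term has a simple source. With probability about $T^{-1/2}$, the objective has two peaks whose heights differ by about $T^{-1/2}$. After roughly $T$ samples at the trailing peak, another $T$ are unlikely to reverse the ranking, whereas refining the leader always pays a little. The planner abandons the trailing peak and may be wrong to do so. The main difficulty is to prove this for a DP whose solution has no usable description.

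Sec. 2 fixes the model. Sec. 3 proves the upper bound. Sec. 4 proves the lower bound and identifies the critical horizon. Sec. 5 works out three cases, and Sec. 6 discusses earlier work. Three technical lemmas are proved in the Appendix.

## 2 Background

### 2.1 Bayesian Optimization

The domain is the torus $\mathbb R^d/\mathbb Z^d$. The objective $f$ is a centered Gaussian process with the periodic Matérn kernel
$$k(x,x')=c_0\sum_{\omega\in\mathbb Z^d}(\kappa_0^2+|2\pi\omega|^2)^{-s}e^{2\pi i\omega\cdot(x-x')},\qquad s=\nu+\tfrac d2,$$
where $c_0,\kappa_0>0$ and $\nu>2$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The first $n_0\le N/2$ of the $N$ points are fixed in advance.

Given the data $D_n$ from $n$ evaluations, write $\mathbb E_n,\mu_n,k_n$ for the posterior expectation, mean and covariance. Let $\hat x_n$ maximize $\mu_n$, and put
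$$\mu_n^*=\mu_n(\hat x_n),\qquad G(x)=\max f-f(x),\qquad H_n=\mathbb E_nG(\hat x_n),\qquad R_n=\mathbb EH_n .$$
The simple regret $R_n$ is nonincreasing, and $H_n\le\mathbb E\max f$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. The norm associated with $k_n$, and the posterior variance of a linear functional $\mathcal L$, are
$$\|g\|_n^2=\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{i\le n}g(x_i)^2,\qquad \operatorname{Var}_n(\mathcal Lf)=\sup_g\frac{(\mathcal Lg)^2}{\|g\|_n^2}.\tag{1}$$

### 2.2 Dynamic Programming

The stage reward is $\mu^*_{n+1}-\mu_n^*$, whose expectation is the knowledge gradient. For a discount factor $\alpha=1-1/T$ and a rolling horizon $h$, set $V^{(0)}=0$ and
$$Q^{(h)}(x;D_n)=\mathbb E_n\big[\mu_{n+1}^*-\mu_n^*+\alpha V^{(h-1)}(D_{n+1})\mid x_{n+1}=x\big],\qquad V^{(h)}=\sup_xQ^{(h)} .$$
Let $Q$ and $V$ be the limits as $h\to\infty$, and write $V_n=V(D_n)$. Throughout, $L=\log N$ and $2\le T\le N/L^2$.

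**Definition 1.** A policy is a *$T$-lookahead policy* if $Q(x_{n+1};D_n)\ge V_n-N^{-8}$ whenever $n_0\le n\le N':=N-9TL$.

Truncation at depth $h$ changes $Q$ by at most $\alpha^hH_n$. The definition therefore covers the exact solution of the discounted $N$-stage DP. It also covers the rolling-horizon version with any $h\ge9TL$, whether or not the horizon is cut off at the budget.

Let $\tau$ be independent of everything else, with $\mathbb P(\tau>j)=\alpha^j$. Then
$$J_n:=\mu_n^*+V_n=\sup_\pi\mathbb E_n\,\mu^*_{n+\tau},$$
where $\pi$ ranges over all continuations. For $n_0\le n\le N'$, a $T$-lookahead policy satisfies
$$J_n-N^{-8}\le\mathbb E_n\big[(1-\alpha)\mu^*_{n+1}+\alpha J_{n+1}\big]=\mathbb E_n\big[J_{n+1}-V_{n+1}/T\big].\tag{2}$$

### 2.3 Conventions

Put $\theta=1-1/\nu$ and $p=1+1/\theta>2$. We take $N$ large and ignore integer rounding. Constants $c,C>0$ depend only on the model. We write $a\lesssim b$ for $a\le L^Cb$.

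A quantity is *negligible* (negl) if it is $O(N^{-j})$ for every $j$, uniformly in $T$ and the policy. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. For example, $\|f\|_{C^r}\le L$ w.o.p. for each $r<\nu$, by Gaussian concentration. By Anderson's inequality, the same holds for $f-\mu_n$ given any data.

We use two consequences of Ville's maximal inequality without further comment.

- An event of negligible probability has, w.o.p., negligible conditional probability at all times. We stop all processes if this fails for one of our exceptional events. Doing so changes expectations negligibly.
- Suppose that, given $D_n$, a $C^r$ seminorm bound $\|f-g\|\le u$ holds w.o.p., with $u\ge1/N$. Then under any continuation, w.o.p. all later posterior means satisfy $\|\mu-g\|\le2u$. To see this, apply Jensen's and Ville's inequalities to the posterior expectation of $(\|f-g\|-u)_+$.

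## 3 Lookahead Performance Guarantees

We first show that $V_n$ cannot often be large. We then exhibit $T$-step plans that make $V_n$ large whenever the regret is large.

**Lemma 1.** Consider a $T$-lookahead policy.

1. If a plan selects a point $z$ after at most $T$ further evaluations, then $4V_n\ge\mathbb E_nf(z)-\mu_n^*=H_n-\mathbb E_nG(z)$.
2. For $n_0\le n<n+j\le N'$, we have $\sum_{i=n+1}^{n+j}\mathbb EV_i\le T(R_n+N^{-7})$.
3. For $0<\epsilon\le1$, w.o.p. at most $CTL^2/\epsilon$ times $n\in[n_0,N']$ have $V_n\ge\epsilon(H_n+N^{-2})$.

*Proof.* Expected stage rewards are nonnegative and $\alpha^T\ge1/4$, which gives part 1. Let $U_n=H_n-V_n=\mathbb E_n\max f-J_n\ge0$. By (2),
$$\mathbb E_n[U_{n+1}+V_{n+1}/T]\le U_n+N^{-8}.$$
Summing gives part 2. If $i_n$ counts the times in part 3 up to $n$, the same inequality makes
$$(U_n+N^{-2})(1+\epsilon/T)^{i_n}(1+N^{-6})^{-n}$$
a supermartingale. Markov's inequality gives part 3. ∎

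### 3.1 Two Plans

Interpolate $f$ on a cube of side $O(\ell)$ by a tensor polynomial of degree $\lfloor\nu\rfloor$ at equispaced nodes. Put $q=\lfloor\nu\rfloor+1$. On $e^{2\pi i\omega\cdot x}$, the error in the value is $O(\min\{1,|\ell\omega|\}^q)$ and the error in the gradient is $O(|\omega|\min\{1,|\ell\omega|\}^{q-1})$. Summing over $\omega$ shows that the errors for $f$ have prior variances $O(\ell^{2\nu})$ and $O(\ell^{2\nu-2})$.

The first plan learns a gradient.

**Lemma 2.** Let $\gamma(z)=\operatorname{tr}\operatorname{Var}_n\nabla f(z)$, with $n\le N$. Then $\gamma(z)\ge cN^{-\theta}$. If $T\ge C$, some fixed set of at most $T$ evaluations moves the posterior mean of one derivative $\partial_if(z)$ by a centered Gaussian of variance at least $c\min\{\gamma(z),T\gamma(z)^p\}$.

*Proof.* Use a bump $g=\ell^\nu\psi((\cdot-z)/\ell)$ in (1), with $\partial_1\psi(0)=1$ and $\ell=N^{-1/(2\nu)}$. It has $\|g\|_n\le C$, which gives the first claim.

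Write $\gamma=\gamma(z)$ and choose $i$ with $\operatorname{Var}_n\partial_if(z)\ge\gamma/d$. Take $\ell=c\gamma^{1/(2\nu-2)}$ and divide the evaluations equally among the nodes of a cube containing $z$. The derivative $Y$ of the fitted polynomial has interpolation error of variance at most $\gamma/(4d)$ and noise of variance at most $C/(T\ell^2)$. Hence
$$\frac{\operatorname{Cov}_n(Y,\partial_if(z))^2}{\operatorname{Var}_nY}\ge\frac{c\gamma^2}{\gamma+1/(T\ell^2)}\ge c\min\{\gamma,T\gamma^p\}.\qquad∎$$

Every $C^2$ function $g$ on the torus satisfies
$$\max g-g(z)\ge c|\nabla g(z)|^2/\|g\|_{C^2}.\tag{3}$$
Apply this at $\hat x_n$ to the posterior mean produced by Lemma 2. For $T\ge C$, Lemma 1 then gives, w.o.p.,
$$V_n\gtrsim\min\{\gamma(\hat x_n),T\gamma(\hat x_n)^p\}\gtrsim N^{-2}.\tag{4}$$

The second plan is successive elimination. It ignores $D_n$ and runs in rounds $\ell=1/8,1/16,\dots$, starting with all dyadic cubes active. Put $\varepsilon_\ell=CL\ell^\nu$. Round $\ell$ has three steps.

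1. For each active cube $I$ of side $\ell$, fit an interpolant $P_I$ on the concentric cube of side $3\ell$, using $\lceil\ell^{-2\nu}\rceil$ evaluations per node.
2. Let $(I_0,z_0)$ maximize $P_I(z)$ over active $I$ and $z\in I$. Retain $I$ if $\max_IP_I\ge P_{I_0}(z_0)-2\varepsilon_\ell$. The children of retained cubes become active.
3. Output the maximizer $z_\ell$ of $P_{I_0}(z)-5\varepsilon_\ell|z-z_0|^2/\ell^2$ over $|z-z_0|\le\ell$.

**Lemma 3.** W.o.p., in every round with $\ell\ge1/N$, each retained cube contains a point with $G\le4\varepsilon_\ell$, and
$$G(z_\ell)\le2\varepsilon_\ell,\qquad|\nabla f(z_\ell)|\le11\varepsilon_\ell/\ell .$$

*Proof.* The variance bounds above and a union bound over a fine net give $|P_I-f|\le\varepsilon_\ell$ and $|\nabla P_I-\nabla f|\le\varepsilon_\ell/\ell$ on all enlarged cubes. A cube containing a maximizer is thus always retained, and $P_{I_0}(z_0)\ge\max f-\varepsilon_\ell$. Both bounds on $G$ follow. The penalty keeps $z_\ell$ off the boundary of its ball, so $|\nabla P_{I_0}(z_\ell)|\le10\varepsilon_\ell/\ell$. ∎

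The cost of this plan depends on the shape of the near-optimal set. Let $x^*$ maximize $f$, and let $\lambda$ be the least eigenvalue of $-\nabla^2f(x^*)$. Let $\mathcal N_\delta$ be the largest size of a $\sqrt\delta$-separated subset of
$$\{x:G(x)\le\delta,\ |x-x^*|\ge3\delta^{1/4}\}.$$

**Lemma 4** (Appendix A). Let $\nu>4$ and $1/N\le\delta\le1$. Then $\mathbb P(\lambda\le\delta)\lesssim\delta^2$ and $\mathbb E\mathcal N_\delta\lesssim\delta$. Outside an event of probability $\lesssim\delta$, we have $\lambda\ge\sqrt\delta$, and every $x$ with $G(x)\le\delta$ satisfies $G(x)\le4|\nabla f(x)|^2/\lambda$.

### 3.2 The Regret Bound

**Theorem 1.** Every policy has $R_N\ge cN^{-\theta}$. If $\nu>4$, every $T$-lookahead policy has
$$R_N\lesssim\frac1T+N^{-\theta}.$$
If $2<\nu\le4$, it has $R_N\lesssim T^{-\nu/(2\nu+d)}$.

*Proof.* By Lemma 2, $|\nabla f(\hat x_N)|^2\ge cN^{-\theta}$ with probability at least $1/2$. Also $\|f\|_{C^2}\le C$ with probability at least $3/4$. The first claim follows from (3).

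Now let $\nu>4$. We may assume $T\ge L^C$, since otherwise the bound is trivial. Fix $n$ and write $\gamma=\gamma(\hat x_n)$.

*Step 1: finding a candidate.* Since $\varepsilon_\ell^{1/4}\lesssim\ell$, round $\ell$ retains $\lesssim1+\mathcal N_{4\varepsilon_\ell}$ cubes. By Lemma 4, the cost of all rounds through $\ell$ is at most $L^C\ell^{-2\nu}$ plus a nonnegative variable of mean $\lesssim\ell^{-\nu}$.

Let $\ell_T$ be the smallest dyadic $\ell$ with $L^C\ell^{-2\nu}\le T/4$, and put $\delta=\varepsilon_{\ell_T}$. Then $LT^{-1/2}\le\delta\lesssim T^{-1/2}$. Run elimination through round $\ell_T$, stopping early if it uses $T/2$ evaluations. By Markov's inequality, round $\ell\ge\ell_T$ is left incomplete with probability $\lesssim\ell^{-\nu}/T$.

Let $z'$ and $\varepsilon'$ be the values of $z_\ell$ and $\varepsilon_\ell$ in the last completed round. Let $\mathcal F$ be the event that this round is $\ell_T$. Summing over rounds gives $\mathbb E[\varepsilon';\mathcal F^c]\lesssim1/T$. On $\mathcal F$, w.o.p. $|\nabla f(z')|^2\lesssim T^{-\theta}$.

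*Step 2: comparing it with $\hat x_n$.* Spend $T/4$ evaluations at each of $z'$ and $\hat x_n$. W.o.p. this estimates $f(z')-f(\hat x_n)$ to within $\varepsilon'$. Let $\mathcal S$ be the event that the estimate exceeds $2\varepsilon'$. Switching to $z'$ on $\mathcal S$ gains at least $\varepsilon'\ge T^{-\theta}$, so
$$T^{-\theta}\,\mathbb P(\mathcal S)\le4\mathbb EV_n+\text{negl}.$$

Define $z=z'$ on $\mathcal S\cup\{\gamma>T^{-\theta}\}$, and $z=\hat x_n$ otherwise. W.o.p. $G(z)\le5\varepsilon'$. Since $\nabla\mu_n(\hat x_n)=0$, w.o.p. $|\nabla f(\hat x_n)|^2\lesssim\gamma$. Using $\theta p=\theta+1$ and (4),
$$\mathbb E[|\nabla f(z)|^{2p};\mathcal F]\lesssim T^{-\theta p}\,\mathbb P(\mathcal S)+\mathbb E\min\{\gamma,T^{-\theta}\}^p\lesssim\mathbb EV_n/T .$$

Apply Lemma 4 at level $5\delta$. Its exceptional event contributes $\lesssim\delta^2\lesssim1/T$ to $\mathbb E[G(z);\mathcal F]$. The lemma also gives $\mathbb E[\lambda^{-2};\lambda\ge\sqrt\delta]\lesssim1$. Since $p>2$, the Cauchy–Schwarz inequality yields $\mathbb EG(z)\lesssim1/T+(\mathbb EV_n/T)^{1/p}$. By Lemma 1,
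$$R_n\le4\mathbb EV_n+L^C\big(1/T+(\mathbb EV_n/T)^{1/p}\big).\tag{5}$$

*Step 3: iteration.* Put $j=N/(10L)$. By Lemma 1, some $i\in(n,n+j]$ has $\mathbb EV_i\le2TR_n/j$. Apply (5) at $i$, then Young's inequality with $1/(p-1)=\theta$:
$$R_{n+j}\le\frac{8T}{j}R_n+L^C\Big(\frac1T+\Big(\frac{R_n}{j}\Big)^{1/p}\Big)\le\frac{R_n}2+L^{C'}\Big(\frac1T+N^{-\theta}\Big).$$
Iterating $3L$ times from $n_0$ proves the bound.

For $2<\nu\le4$, count every cube as active. Elimination then costs $O(\ell^{-2\nu-d})$, so $R_n\le4\mathbb EV_n+L^CT^{-\nu/(2\nu+d)}$. Step 3 applies as before. ∎

Theorem 1 shows that planning for a vanishing fraction of the budget attains the Bayes-optimal rate. We next show that the term $1/T$ cannot be removed.

## 4 How Long the Horizon Must Be

**Assumption 1.** The number $s=\nu+d/2$ is an integer, and the initial design is a regular grid with $L^K\le n_0\le T$.

Integer $s$ is the case in which the Matérn field is Markov. The constant $K$ depends only on the model and is chosen last. No other constant depends on it. Call a quantity *tiny* if it is $\lesssim n_0^{-c}$. For large $K$, tiny quantities are smaller than every power of $1/L$ that appears below.

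We use Assumption 1 throughout this section. By the first claim of Theorem 1, we may also assume $T\le N^\theta$ in proving the lower bound.

### 4.1 Two Competing Peaks

Fix a smooth $f_0$ with exactly two global maximizers, both nondegenerate. Surround them by small closed balls $A,B$, and these by larger disjoint balls $A^+,B^+$.

Choose $\epsilon_0>0$ so that every $g$ with $\|g-f_0\|_{C^2}\le3\epsilon_0$ attains its maximum in $A\cup B$, and is uniformly strongly concave with an interior maximizer on each of $A$ and $B$. For such $g$,
$$c|\nabla g(z)|^2\le\max_Ag-g(z)\le C|\nabla g(z)|^2\qquad(z\in A),\tag{6}$$
and likewise on $B$.

Local averages over the initial grid estimate $f$ with mean squared error $O(n_0^{-c})$. Interpolation between $L^2$ and $C^r$, with $2<r<\nu$, shows that $\|f-\mu_{n_0}\|_{C^2}$ is tiny w.o.p. We work on the event
$$\mathcal G=\{\|\mu_{n_0}-f_0\|_{C^2}\le2\epsilon_0\}.$$
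There, w.o.p., (6) applies to $f$ and to all later posterior means.

Let $a_n,b_n$ maximize $\mu_n$ over $A,B$, and define
$$\Theta=\max_Bf-\max_Af,\qquad\Gamma_n=\mu_n(a_n)-\mu_n(b_n),$$
$$v_n=\operatorname{Var}_n(f(b_n)-f(a_n)),\qquad\gamma_n=\gamma(a_n)+\gamma(b_n),\qquad S_n=\sqrt{v_n}+\gamma_n .$$
We say that $A$ *leads* if $\Gamma_n>0$. By (6),
$$|\mathbb E_n\Theta+\Gamma_n|\le C\gamma_n,\qquad c\sqrt{v_n}-C\gamma_n\le\mathbb E_n|\Theta|\le|\Gamma_n|+CS_n,\qquad H_n+N^{-2}\le CS_n.\tag{7}$$

Fix a smooth bump $0\le\beta\le1$ that equals $1$ on $B$ and vanishes outside $B^+$. Given $D_n$, the process $f$ is an independent sum of a remainder and a Gaussian multiple of $\beta$, with coefficient of variance $\|\beta\|_n^{-2}$. Adding $u\beta$ to $f$ adds $u$ to $\Theta$. This gives the following fact.

**(S)** If at most $m$ evaluations lie in $B^+$, then $v_n\ge c/m$. Moreover, given $D_n$, the gap $\Theta$ is the sum of a Gaussian of variance at least $c/m$ and an independent variable.

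**Lemma 5.** Let $\rho=\min\{\sqrt{v_n},\sqrt T\,v_n\}$, or let $\rho=\gamma_n$ provided $\gamma_n\ge T^{-\theta}$. For every constant $M$, if $|\Gamma_n|\le M\rho$ then $V_n\ge c_M\rho$.

*Proof.* In the first case, evaluate $T/2$ times at each of $a_n$ and $b_n$. The posterior mean of the difference moves by a Gaussian of variance $v_n^2/(v_n+4\sigma^2/T)\ge c\rho^2$. Choosing the better point gains at least $c_M\rho$.

In the second case, apply Lemma 2 at a point $z\in\{a_n,b_n\}$ with $\gamma(z)\ge\gamma_n/2$. For any constant $M'$, the new mean $\mu'$ has $|\nabla\mu'(z)|^2\ge M'\gamma_n$ with probability bounded below. By symmetry of $\mu'-\mu_n$, with at least half that probability we also have $\mu'(z)-\mu'(\hat x_n)\ge-|\Gamma_n|$. For large $M'$, (6) then gives $\max\mu'-\mu'(\hat x_n)\ge\gamma_n$. Lemma 1 completes both cases. ∎

### 4.2 The Trailing Peak Is Rarely Sampled

Consider a planner that may sample anywhere but must recommend a point of $A$. Put
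$$\mu_n^A=\max_A\mu_n,\qquad J_n^A=\sup_\pi\mathbb E_n\mu^A_{n+\tau},\qquad W_n=J_n-J_n^A\ge0 .$$
Thus $W_n$ is the value of the option to switch to $B$. Samples near $B$ are useless to the restricted planner.

**Lemma 6** (Appendix B). If $n\ge n_0$ and $x_{n+1}\in B^+$, then $\mathbb E_n\mu^A_{n+1}\le\mu_n^A+\text{negl}$ and $\mathbb E_nJ^A_{n+1}\le J_n^A+\text{negl}$.

For a contrast $f(y)-f(x)$, let $X_j$ be the change in its posterior mean after $j$ further evaluations. Define
$$F_n(u)=\sup_\pi\mathbb E_n(u+X_\tau)_+ .$$
This function is convex, nondecreasing and $1$-Lipschitz. It depends on $D_n$ only through the design points. Small shifts of its argument cost only a constant factor, even far in the tail.

**Lemma 7** (Appendix C). If $\Delta>0$, $u\le-\Delta/2$ and $0\le t\le\Delta/L^3$, then $F_n(u+t)\le2F_n(u)+\text{negl}$.

The next lemma is the core of the lower bound. Each sample near the trailing peak must raise $W_n$ in expectation, and $W_n$ has limited room to grow.

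**Lemma 8.** Under a $T$-lookahead policy, w.o.p. there are $\lesssim T$ times $n\in[n_0,N']$ with $x_{n+1}\in B^+$ and $\Gamma_n\ge S_n/L^5$.

*Proof.* By (S), the scale $S_n$ ranges over $O(L)$ dyadic intervals $(S/2,S]$. Fix one, and start at the first time $n'$ with $S_{n'}\le S$. Put $\Delta=S/(2L^5)$ and $t=\Delta/L^4$.

*Nets.* W.o.p. $|\nabla f|\le L\sqrt S$ at $a_{n'}$ and $b_{n'}$. Under any continuation, the maximizers over $A$ and $B$ of all later posterior means therefore lie in two balls of radius $CL\sqrt S$. On these balls, $f$ and those means have gradients at most $CL\sqrt S$.

Choose nets $Y_A\subset A$ and $Y_B\subset B$ of these balls so that moving to the nearest net point changes those means by at most $t$. The nets have $\lesssim1$ points. Each contrast $f(y)-f(x)$, with $x\in Y_A$ and $y\in Y_B$, has posterior variance $\lesssim S^2$.

*Epochs.* Let $\bar v_n$ be the sum of these variances, which is nonincreasing. An *epoch* is a maximal interval on which $\lfloor\bar v_nL^2/t^2\rfloor$ is constant. There are $\lesssim1$ epochs. The *closure* of an epoch includes the next time as well.

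One evaluation removes only a tiny fraction of any posterior variance. Each contrast variance therefore falls by at most $2t^2/L^2$ over a closure. By the Gaussian martingale tail bound, w.o.p. each contrast mean oscillates there by at most $t$.

Fix an epoch and $x\in Y_A$. Call a time $n\le N'$ in the epoch *counted* if $x_{n+1}\in B^+$, $\Gamma_n\ge\Delta$, and $x$ is the net point nearest $a_n$. It suffices to bound the number of counted times. From the first of them to the end of the closure,
$$u_n^y:=\mu_n(y)-\mu_n(x)\le-\Delta+2t\qquad(y\in Y_B),$$
and $A$ leads. We restrict attention to this interval.

*A nearly monotone bound on the option value.* Let $F_n^y$ be the function $F_n$ for $f(y)-f(x)$, and set
$$\Psi_n=N^{-3}+\sum_{y\in Y_B}F^y_n(u_n^y).$$
It has four properties. In each, Lemma 7 removes a shift by $t$, and the term $N^{-3}$ absorbs negligible errors.

(a) $W_n\le2\Psi_n$. Indeed, $W_n\le\sup_\pi\mathbb E_n(\mu^*_{n+\tau}-\mu^A_{n+\tau})\le\sum_yF_n^y(u_n^y+t)+\text{negl}$.

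(b) $V_n\gtrsim\Psi_n$ at counted times. Recommending the better of $y$ and $a_n$ gives $V_n\ge F_n^y(u_n^y-t)-\text{negl}$ for each $y$. Also $V_n\ge N^{-3}$ by (4).

(c) $\Psi_n\le2\Psi_{n''}$ for $n\le n''$. Regard the realized points $x_{n+1},\dots,x_{n''}$ as fixed. Free observations at these points can only help, so $F_n^y(u)\le\mathbb EF^y_{n''}(u+\xi)$, where $\xi$ is centered Gaussian with variance at most $2t^2/L^2$. The right side is at most $F^y_{n''}(u+t)+\text{negl}$, and $u_n^y\le u_{n''}^y+t$.

(d) $\Psi_{n+1}\le4\Psi_n$. Evaluating at $x_{n+1}$ first gives $F_n^y(u)\ge\alpha F^y_{n+1}(u)$ by convexity, and $\alpha\ge1/2$.

*Drift of the option value.* The restricted planner can imitate the actual one, so
$$J_n^A\ge\mathbb E_n[(1-\alpha)\mu^A_{n+1}+\alpha J^A_{n+1}].$$
Subtract this from (2), noting that $\mu^*_{n+1}=\mu^A_{n+1}$ w.o.p. We obtain $\mathbb E_nW_{n+1}\ge W_n-2N^{-8}$.

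If $x_{n+1}\in B^+$, then (2) and Lemma 6 give $\mathbb E_nJ_{n+1}\ge J_n+V_n/T-4N^{-8}$, while $J^A$ gains a negligible amount. Thus
$$\mathbb E_nW_{n+1}\ge W_n+\frac{V_n}T\mathbf 1\{x_{n+1}\in B^+\}-5N^{-8}.\tag{8}$$

*Counting.* Fix one of the $O(L)$ dyadic ranges $[\psi,2\psi]$ of $\Psi$, with $\psi\ge N^{-3}$. Start at any counted time with $\Psi$ in this range. Stop at the end of the closure, after time $N'$, or when $\Psi>4\psi$. In the last case, (c) shows that $\Psi$ never returns to the range.

At the stopping time, $W\le32\psi$ by (a) and (d). By (b) and (8), each counted time in the range adds $\gtrsim\psi/T$ to the expectation of $W$. The expected number of such times is therefore at most $TL^C$.

This holds conditionally from every such time. So the chance of $2TL^C$ further occurrences is always at most $1/2$. Repeating this bound $L^2$ times proves the lemma. ∎

### 4.3 The Critical Horizon

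**Theorem 2.** Let $\nu>2$. Under Assumption 1, every $T$-lookahead policy has $R_N\gtrsim1/T$.

*Proof.* We find an early time at which the wrong peak leads narrowly, and show that it keeps the lead often enough.

*Step 1: an early time with little to gain.* Let $n_1$ be the first $n\ge n_0$ with $V_n<L^{-5}(H_n+N^{-2})$. By Lemma 1, w.o.p. $n_1\le m_1:=CTL^7$. Write $a,b,\Gamma,v,\gamma,S,H$ for the values at $n_1$.

By (S), $v\ge c/m_1$. Hence
$$\rho:=\max\{\gamma,\min(\sqrt v,\sqrt T v)\}\ge cL^{-7/2}S\gtrsim T^{-1/2}.$$
Since $\theta>1/2$ and $T\ge L^K$, we have $\rho\ge T^{-\theta}$. On the other hand, $V_{n_1}\le CL^{-5}S$ by (7). For a large constant $M$, Lemma 5 therefore forces
$$|\Gamma|\ge M\gamma,\qquad|\Gamma|\ge cL^{-7/2}S.\tag{9}$$

On $\mathcal G$, the set $\{G\le4\varepsilon_\ell\}$ lies in two balls of radius $C\sqrt{\varepsilon_\ell}\lesssim\ell$. Elimination thus retains $\lesssim1$ cubes per round. With $T$ evaluations it reaches, w.o.p., regret at most $\delta:=L^CT^{-1/2}$. Lemma 1 and the choice of $n_1$ now give $H\le2\delta$.

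*Step 2: the wrong peak leads narrowly.* Put $g=m_1^{-1/2}$, and write $f=f^\flat+\Theta\beta$. Under the prior, $f^\flat$ is a function of the remainder in the decomposition preceding (S). With probability at least $c$, this remainder is such that $\|f^\flat-f_0\|_{C^2}\le\epsilon_0/2$ and the conditional density of $\Theta$ on $[-g,g]$ is at least $c$.

For $0<u\le g$, the laws of the first $m_1$ observations under $f^\flat\pm u\beta$ have Kullback–Leibler divergence at most $2/\sigma^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-2/\sigma^2}$. Integrating over $u$ gives
$$\mathbb P\big(\mathcal G,\ g/2\le|\Theta|\le g,\ \Gamma\Theta>0\big)\ge cg.\tag{10}$$

We claim that large $|\Gamma|$ contributes little to (10). Condition on $D_{n_1}$, put $\delta'=L^3\delta$, and suppose $\Gamma\ge4\delta'$. The case of negative $\Gamma$ is symmetric. The variable $Z=\max_Bf-f(a)$ has three properties.

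- $\mathbb E_{n_1}Z_+\le H\le2\delta$.
- $\mathbb P_{n_1}(Z\le-\Gamma/2)\ge1/4$, by (6), (9) and Markov's inequality.
- W.o.p., $|\Theta|\le g$ implies $|Z|\le\delta'$. Indeed, (6) gives $\gamma(a)\le CH$, and hence $\max_Af-f(a)\le CL^2\delta$ w.o.p.

By Ehrhard's (1983) inequality, a continuous convex functional of a Gaussian process has the law of $\psi(\xi)$, with $\xi$ standard normal and $\psi$ convex and nondecreasing. Apply this to $Z$. Then $\psi(-1)\le-\Gamma/2$.

Let $q>-1$ solve $\psi(q)=-\delta'$. If $q>L$, then $\mathbb P_{n_1}(|Z|\le\delta')$ is negligible. Otherwise $\psi$ has slope at least $\Gamma/(8L)$ beyond $q$. With $\phi$ the standard normal density,
$$2\delta'\ge\mathbb E_{n_1}(Z+\delta')_+\gtrsim\Gamma\phi(q),\qquad\mathbb P_{n_1}(|Z|\le\delta')\lesssim\phi(q)\,\delta'/\Gamma\lesssim(\delta/\Gamma)^2 .$$

Next, (7) and (9) give $\mathbb E_{n_1}|\Theta|\lesssim|\Gamma|$. The prior density of $\Theta$ is bounded, so Markov's inequality gives $\mathbb P(\mathcal G,|\Gamma|\le r)\lesssim r$ for $r\ge g$. Summing over dyadic ranges of $|\Gamma|$, for $r\ge4\delta'$,
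$$\mathbb P(\mathcal G,\ |\Theta|\le g,\ |\Gamma|>r)\lesssim\delta^2/r+\text{negl}.$$
Since $\delta\lesssim g$, the probability on the left is $o(g)$ for some $r=L^Cg$. Comparing with (10),
$$\mathbb E\big[(\operatorname{sign}(\Gamma)\,\Theta)_+;\ \mathcal G,\ |\Gamma|\le r\big]\ge cg^2\gtrsim1/T.\tag{11}$$

Fix data $D_{n_1}$ with $0<\Gamma\le r$. By (9), $S\lesssim T^{-1/2}$. In view of (11) and the symmetry between the peaks, it remains to prove
$$\mathbb E_{n_1}H_N\gtrsim\mathbb E_{n_1}\Theta_+-\text{negl}.\tag{12}$$

*Step 3: the posterior keeps favoring $A$.* Choose $m=TL^C$ larger than the bound in Lemma 8 plus $2m_1+10TL$. Put $\kappa=L^{-4}$ and $t=L^{-5}m^{-1/2}$. Whenever at most $m$ evaluations lie in $B^+$, (S) implies
$$\mathbb E_n|\Theta|\ge cL^5t,\qquad\mathbb E_n(\Theta+u+t)_+\le2\,\mathbb E_n(\Theta+u)_++\text{negl}\quad(u\in\mathbb R).\tag{13}$$
The second bound holds because a shift of $O(L^{-5})$ standard deviations changes a Gaussian density by a factor $1+o(1)$ within $L$ standard deviations of its mean.

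Let $\mathbf z=(z_0,z_a,z_b)$ be $(f(b)-f(a),\nabla f(a),\nabla f(b))$ plus independent Gaussian noise that is never observed. The noise has standard deviation $t/L^2$ in the first coordinate and $t/(L^3\sqrt S)$ in the others. With $P_x=-\nabla^2\mu_{n_1}(x)$, define
$$\Theta'=z_0+\tfrac12z_b^\top P_b^{-1}z_b-\tfrac12z_a^\top P_a^{-1}z_a .$$
W.o.p. the maximizers of $f$ on $A$ and $B$ are within $CL\sqrt S$ of $a$ and $b$. Within that distance, $-\nabla^2f$ differs from $P_a$ or $P_b$ by a tiny amount. Since $S\lesssim t$, Taylor's formula gives $|\Theta'-\Theta|\le t$ w.o.p.

Realize each observation as the unit-time increment of a process $f(x_{n+1})\,du+\sigma\,d\mathsf B_u$, with $\mathsf B$ a Brownian motion. This leaves the posteriors at integer times unchanged. Let $\Sigma_u$ be the posterior covariance of $\mathbf z$. It lies between the covariance of the added noise and $L^C$ times that covariance. So $\log\det\Sigma_u$ falls by at most $C\log L$ in total.

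Consider the continuous martingales $X_u=\mathbb E_u\Theta'_+$ and $Y_u=\mathbb E_u|\Theta'|$. While $x$ is being sampled, put $\mathbf c=\operatorname{Cov}_u(\mathbf z,f(x))$. The filtering equations give
$$d\Sigma_u=-\sigma^{-2}\mathbf c\mathbf c^\top du,\qquad d\langle X\rangle_u=\sigma^{-2}\operatorname{Cov}_u(\Theta'_+,f(x))^2du .$$
In the last covariance we may replace $f(x)$ by its regression on $\mathbf z$, which has variance $\mathbf c^\top\Sigma_u^{-1}\mathbf c$. The same applies to $Y$. Therefore
$$d\langle X\rangle_u,\ d\langle Y\rangle_u\le\mathbb E_u[\Theta'^2]\,(-d\log\det\Sigma_u)\le CY_u^2\,(-d\log\det\Sigma_u).$$
The last step uses the equivalence of the first and second moment norms of quadratic Gaussian polynomials (Janson, 1997). It follows that the quadratic variation $I_u$ of $\int(dX-(X/Y)\,dY)/Y$ is at most $C\log L$ on every path.

Put $w=\frac12-\kappa$, and let $\mathcal T$ be the event that $X_u/Y_u<w$ throughout $[n_1,N]$. By (7) and (9), $\mathbb E_{n_1}\Theta'\le-\Gamma/2$ and $Y_{n_1}\le CL^{7/2}\Gamma$. Thus $X_{n_1}/Y_{n_1}\le w-\kappa$. By Itô's formula,
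$$Y_u\sin\Big(\frac{\pi X_u}{wY_u}\Big)\exp\Big(\frac{\pi^2I_u}{2w^2}\Big)$$
is a local martingale. It is dominated by $L^CY_u$, so it is a martingale. It starts above $c\kappa X_{n_1}$ and vanishes when $X/Y$ reaches $w$. Optional stopping and (13) give
$$\mathbb E_{n_1}[X_N;\mathcal T]\gtrsim X_{n_1}\ge\tfrac12\mathbb E_{n_1}\Theta_+-\text{negl}.\tag{14}$$

*Step 4: the error is never corrected.* On $\mathcal T$, consider a time $n\ge n_1$ at which at most $m$ evaluations lie in $B^+$. We have $\mathbb E_n\Theta'<-2\kappa Y_n$. By (13), this implies $\mathbb E_n\Theta\le-\kappa\,\mathbb E_n|\Theta|$. Then (7) gives
$$\Gamma_n+C_1\gamma_n\ge c\kappa S_n$$
for a constant $C_1$. There are two cases.

- If $\Gamma_n\ge C_1\gamma_n$, then $\Gamma_n\ge S_n/L^5$. Lemma 8 bounds the number of evaluations in $B^+$ at such times.
- Otherwise $|\Gamma_n|\le C_1\gamma_n$ and $\gamma_n\ge c\kappa S_n\ge T^{-\theta}$. Lemma 5 gives $V_n\ge L^{-5}(H_n+N^{-2})$. By Lemma 1, there are at most $m_1$ such times up to $N'$.

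At most $m_1$ evaluations precede $n_1$, and at most $9TL$ follow $N'$. By the choice of $m$, w.o.p. on $\mathcal T$ the number of evaluations in $B^+$ never reaches $m$.

Hence (13) holds at time $N$, and $\mathbb E_N\Theta\le0$. Since $\hat x_N\in A\cup B$,
$$H_N\ge\min\{\mathbb E_N\Theta_+,\mathbb E_N\Theta_-\}=\mathbb E_N\Theta_+\ge X_N/2-\text{negl}.$$
Together with (14), this proves (12). ∎

Combining Theorems 1 and 2 gives our main result.

**Theorem 3 (The Critical Horizon Theorem).** Let $\nu>4$ and $T\le N/\log^2N$, and let Assumption 1 hold. For large $N$, every $T$-lookahead policy satisfies
$$(\log N)^{-C}\le\frac{R_N}{T^{-1}+N^{-(1-1/\nu)}}\le(\log N)^{C}.$$
In particular, it attains the Bayes-optimal regret up to logarithmic factors if and only if $T\gtrsim N^{1-1/\nu}$.

The resulting rule is to take $\alpha=1-N^{-(1-1/\nu)}$ and $h=9N^{1-1/\nu}\log N$. A polynomially shorter effective horizon loses a polynomial factor in regret. A longer one gains at most logarithmic factors.

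## 5 Case Study

We work out three cases, each with an initial grid of about $L^K$ points.

**Matérn-9/2 in odd dimension.** With $T=N^\eta$ and $0<\eta<1$, Theorem 3 gives $R_N=N^{-\min\{\eta,7/9\}+o(1)}$. The exponent grows linearly in $\eta$ and saturates at $7/9$.

**Matérn-5/2 in odd dimension.** Theorems 1 and 2 give $T^{-1}\lesssim R_N\lesssim T^{-5/(10+2d)}$ for $T\ge n_0$. The regret therefore decays polynomially in the budget exactly when the horizon grows polynomially. A single round of elimination with all cubes active is non-adaptive and already has a polynomial rate. So a DP with a polylogarithmic horizon $T\ge n_0$ is asymptotically worse than grid search.

**A misspecified mean.** Suppose the true law of $f$ has a density $\varrho$ with respect to the prior, and that $\varrho$ and $1/\varrho$ have all moments. By the Cameron–Martin theorem, this covers an unknown mean function in $\mathcal H$. Let $R_N^\circ=\mathbb E[\varrho\,G(\hat x_N)]$ be the true regret.

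Since $G\le2\|f\|_\infty$, Hölder's inequality gives $R_N^\circ\le C_\epsilon R_N^{1-\epsilon}$ and $R_N\le C_\epsilon(R_N^\circ)^{1-\epsilon}$ for every $\epsilon\in(0,1)$. Hence $R_N^\circ=N^{o(1)}R_N$, uniformly in the horizon. Such a modeling error does not move the critical exponent.

## 6 Literature Review

### 6.1 Non-myopic Policies

Multi-step methods for BO were developed by González et al. (2016), Lam et al. (2016), Wu and Frazier (2019) and Jiang et al. (2020). The discounted formulation with knowledge gradient rewards, and the question of choosing its horizon, are taken from Yue and Al Kontar (2020). None of these works gives a regret rate.

For one-step rules, Bect et al. (2019) prove consistency of the knowledge gradient by a supermartingale argument. Lemma 1 is a discounted, quantitative relative of that argument. Takeno (2026) obtains Bayesian simple regret $\tilde O(N^{-\nu/(2\nu+d)})$ for a regularized variance-reduction rule.

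Frazier and Powell (2010) show that the value of information can be nonconcave, so that a one-step rule undervalues repeated measurements. Incomplete learning under discounting goes back to Rothschild (1974), for cumulative rewards. Komiyama (2022) shows that the Bayes-optimal policy for finitely many arms can neglect an underestimated arm. Komiyama et al. (2021) trace Bayesian simple regret to near ties. These ideas underlie the intuition for our $1/T$ term.

### 6.2 Tools

The exponent $1-1/\nu$ is classical in noisy optimization of a single smooth peak (Polyak and Tsybakov, 1990). Our contribution is to determine the horizon at which the DP reaches it.

Elimination with local polynomial fits appears in Wang et al. (2018). Lemma 6 is a form of the screening effect (Stein, 2002), proved with exponential weights in the manner of Agmon (1982). Our use of Ehrhard's inequality follows Paouris and Valettas (2018). The sine martingale is the classical device for confining Brownian motion to an interval.

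## Conclusion

For smooth Markov Matérn priors, the regret of discounted non-myopic BO is inversely proportional to its horizon, up to logarithms, until the horizon reaches $N^{1-1/\nu}$. Lookahead thus gives polynomial gains, and short horizons forgo them.

The results are asymptotic and concern an accurately solved DP on a torus. They do not cover rollout with a fixed base heuristic, undiscounted rolling horizons, or misspecified smoothness. The exact horizon exponent for $2<\nu\le4$ also remains open.

## Appendix

### A Proof of Lemma 4

We may restrict to $\|f\|_{C^4}\le L$. The Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6) states that, for measurable $\Phi\ge0$,
$$\mathbb E\sum_{x:\nabla f(x)=0}\Phi(f(x+\cdot))=p_0\,\mathbb E\big[|\det\nabla^2f(0)|\,\Phi(f)\mid\nabla f(0)=0\big],$$
where $p_0$ is the density of $\nabla f(0)$ at zero. We use functions $\Phi$ that vanish unless $0$ is a global maximizer and $\|f\|_{C^4}\le L$.

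*Small curvature.* The Hessian at $0$ is nondegenerate Gaussian and independent of the gradient. It is a Gaussian multiple of the identity plus an independent matrix, so its extreme eigenvalues have bounded densities. When $0\le\lambda\le\delta$, its determinant is $\lesssim\delta$ in absolute value. Thus $\mathbb P(\lambda\le\delta)\lesssim\delta^2$.

*Distant near-maximizers.* Let $0$ be a global maximizer. Suppose $G(y)\le\delta$ at $y=re\in[-\frac12,\frac12]^d$, with $|e|=1$ and $r\ge\delta^{1/4}$. Write
$$\varphi(t)=G(te)=q_2t^2+q_3t^3+O(Lt^4).$$
From $\varphi(r)\le r^4$ and $\varphi(2r)\ge0$ we get $q_2+q_3r\le CLr^2$ and $q_2+2q_3r\ge-CLr^2$. Since $q_2\ge0$, it follows that $q_2\lesssim r^2$ and $|q_3|\lesssim r$.

The Hessian at $0$ is semidefinite, so Hadamard's inequality gives $|\det\nabla^2f(0)|\lesssim r^2$. Also $|\varphi''|\lesssim r^2$ on $[0,2r]$. Nonnegativity of $\varphi$ at $r\pm\sqrt\delta/r$ then gives $|\varphi'(r)|\lesssim r\sqrt\delta$. By (3), $|\nabla G(y)|\lesssim\sqrt\delta$. Hence $(\nabla G(y),G(y))$ lies in a fixed set of volume $\lesssim r\delta^{1+d/2}$.

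Consider the Gaussian vector
$$\Big(\nabla f(0),\ \frac{\nabla f(re)-\nabla f(0)}r,\ \frac{f(re)-f(0)-\frac r2(\partial_ef(0)+\partial_ef(re))}{r^3}\Big).$$
It extends continuously in mean square to $r=0$, where it equals $(\nabla f,\partial_e\nabla f,-\partial_e^3f/12)(0)$. For every $(r,e)$, its components are linearly independent distributions applied to $f$. All Fourier coefficients of $k$ are positive, so by compactness the vector is uniformly nondegenerate.

Given $\nabla f(0)=0$, the density of $(\nabla f(y),f(y)-f(0))$ is therefore at most $Cr^{-d-3}$. Multiplying determinant, volume and density gives
$$\mathbb E\operatorname{vol}\{x:G(x)\le\delta,\ |x-x^*|\ge\delta^{1/4}\}\lesssim\delta^{1+d/2}\int_{\delta^{1/4}\le|y|\le\sqrt d}|y|^{-d}dy\lesssim\delta^{1+d/2}.$$
By (3), each point counted by $\mathcal N_\delta$ is the center of a ball of radius $c\sqrt{\delta/L}$ on which $G\le2\delta$. These balls are disjoint and lie at distance at least $(2\delta)^{1/4}$ from $x^*$. The volume bound at level $2\delta$ gives $\mathbb E\mathcal N_\delta\lesssim\delta$.

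*The gradient inequality.* Outside an event of probability $\lesssim\delta$, we have $\mathcal N_\delta=0$ and $\lambda\ge CL\sqrt\delta$. Let $G(x^*+re)\le\delta$, so that $r<3\delta^{1/4}$, and expand $\varphi(t)=G(x^*+te)$ as above.

Nonnegativity of $\varphi$ gives $q_3^2\le CLq_2$, and $q_2\ge\lambda/2$. Since $r\le c\sqrt{q_2/L}$, we obtain $\varphi(r)\le2q_2r^2$ and $\varphi'(r)\ge q_2r$. Hence $\varphi(r)\le4\varphi'(r)^2/\lambda$. ∎

### B Proof of Lemma 6

Fix a smooth $\psi\ge0$ with $\psi=0$ on $B^+$ and $\psi=1$ on $A$. Put $\zeta=e^{-L^2\psi}$ and $\chi=1-\zeta$. We first show that
$$\|\chi g\|_n\le\|g\|_n\qquad(g\in\mathcal H,\ n\ge n_0).\tag{15}$$

Since $s$ is an integer, $\|g\|_{\mathcal H}^2=\sum_{|\iota|\le s}c_\iota\int(\partial^\iota g)^2$ with all $c_\iota>0$. By Leibniz's rule,
$$\partial^\iota(\chi g)=\chi\,\partial^\iota g+E_\iota,\qquad|E_\iota|\le C\zeta\sum_{j<s}L^{2(s-j)}|\nabla^jg| .$$
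Convexity gives $(\partial^\iota(\chi g))^2\le(1-\zeta)(\partial^\iota g)^2+E_\iota^2/\zeta$. Hence
$$\|g\|_n^2-\|\chi g\|_n^2\ge c\int\zeta|\nabla^sg|^2+\sigma^{-2}\sum_{i\le n_0}\zeta(x_i)g(x_i)^2-C\sum_{j<s}L^{4(s-j)}\int\zeta|\nabla^jg|^2 .$$

Partition the torus into cubes $I$ of side $\ell=c'/L^2$, on each of which $\zeta$ varies by a factor of at most $2$. The grid spacing is much smaller than $\ell$. The Bramble–Hilbert lemma and equivalence of norms on polynomials of degree less than $s$ give, for $j<s$,
$$\ell^{2j}\int_I|\nabla^jg|^2\le C\ell^{2s}\int_I|\nabla^sg|^2+\frac C{n_0}\sum_{i\le n_0,\ x_i\in I}g(x_i)^2 .$$
For small $c'$ and large $K$, the negative term above is absorbed by the two positive terms. This proves (15).

Multiplication by $\chi$ is thus a contraction. Its adjoint maps $k_n(\cdot,x)$ to $\chi(x)k_n(\cdot,x)$, so $(1-\chi(x)\chi(y))k_n(x,y)$ is positive semidefinite. Let $\tilde f$ be an independent centered Gaussian process with this covariance, and set
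$$f'=\mu_n+\chi\,(f-\mu_n)+\tilde f .$$
Then $f'$ has the same posterior law as $f$. Since $\chi=1-e^{-L^2}$ on $A$, the quantity $\mathbb E_n\sup_A|f'-f|$ is negligible.

From one observation $y$ of $f$ at $x$, and an independent standard normal $\xi$, we can form
$$\mu_n(x)+\chi(x)(y-\mu_n(x))+\tilde f(x)+\sigma\sqrt{1-\chi(x)^2}\,\xi .$$
This is an observation of $f'$ at $x$ with independent $\mathcal N(0,\sigma^2)$ noise. For $x\in B^+$ it does not involve $y$.

Any plan that begins at $x_{n+1}\in B^+$ can therefore be run on $f'$ without making its first evaluation. If it recommends a point of $A$, its expected value changes negligibly. Apply this to plans with zero further evaluations and with $\tau$ further evaluations. ∎

### C Proof of Lemma 7

Fix a continuation $\pi$. Write $X_j=\sum_{i\le j}w_i\xi_i$, where the $\xi_i$ are the independent standard normal innovations and the $w_i$ are predictable. Put $q=\Delta^2/L^2$ and $q_j=\min\{q,\sum_{i\le j}w_i^2\}$. Define
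$$\lambda_i=\frac tq\cdot\frac{q_i-q_{i-1}}{w_i},$$
with $\lambda_i=0$ if $w_i=0$. Then $\sum_{i\le j}w_i\lambda_i=tq_j/q$ and $\sum_i\lambda_i^2\le t^2/q\le L^{-4}$.

Under the measure with density $\mathcal D=\exp(-\sum_i\lambda_i\xi_i-\frac12\sum_i\lambda_i^2)$, the variables $\xi_i+\lambda_i$ are independent standard normal. Consider the continuation that subtracts $\lambda_i$ from its $i$th innovation and passes the result to $\pi$. Its value shows that
$$F_n(u)\ge\mathbb E\big[\mathcal D\,(u+X_\tau+tq_\tau/q)_+\big].$$

By the Gaussian martingale tail bound, $\mathcal D\ge1/2$ w.o.p. The same bound gives $\mathbb P(X_\tau\ge\Delta/4,\ q_\tau<q)\le e^{-L^2/32}$. Since $u+t+X_\tau>0$ requires $X_\tau\ge\Delta/4$, we conclude that
$$F_n(u)\ge\tfrac12\,\mathbb E(u+t+X_\tau)_+-\text{negl}.$$
Take the supremum over $\pi$. ∎
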